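\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{Optimal Safe First-Order Methods for Nonsmooth Nonconvex Functional Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For problems in $\R^d$ with a Lipschitz, weakly convex objective and constraints, Jia and Grimmer showed that $O(\epsilon^{-4})$ subgradient evaluations produce an approximate Fritz-John point, or an approximate KKT point under a constraint qualification. Their outer iterates are feasible, but their inner loop queries infeasible points. We give a deterministic method that reaches the same conclusions with $O(\epsilon^{-3}+\epsilon^{-2}\min\{d,\epsilon^{-2}\})$ queries. From a strictly feasible start, every one of these queries is feasible. For Fritz-John points we prove a matching lower bound for all such safe methods, including randomized ones. The bounds agree up to a universal constant in every dimension, including their dependence on the Lipschitz constant, the weak convexity modulus, the initial gap and the initial slack. Under the constraint qualification, a variant of the method is safe with $O(d\epsilon^{-2}\log(1/\epsilon))$ queries. In fixed dimension, constraint qualification therefore changes the complexity exponent of safe optimization.
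\end{abstract}

\section{Introduction}

We study the oracle complexity of the problem
\begin{equation}\label{eq:problem}
\begin{cases}
\min_{x\in X}\quad & f(x)\\
\mathrm{s.t.}\quad & g_i(x)\le 0,\qquad i=1,\dots,m,
\end{cases}
\end{equation}
where $X\subseteq\R^d$ is a known closed convex set. The functions $f$ and $g_i$ are $M$-Lipschitz and $\rho$-weakly convex, and they are accessed only by querying values and subgradients.

When a query is an experiment on a physical system, the constraints must hold at every point that is tried, including trial points that the method later discards. We call a method \emph{safe} if it queries only feasible points. Jia and Grimmer~\cite{JG} proved that a feasible, approximately stationary point of~\eqref{eq:problem} can be found with $O(\epsilon^{-4})$ queries, without compactness or Constraint Qualification (CQ). Their method is not safe. We strengthen their theorem by making all queries feasible, and we determine the optimal number of such queries in every dimension. Two ideas underlie the method.

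\paragraph{Proximal Improvement Functions}
At a feasible iterate $x_k$, with a level $c_k$ slightly above $f(x_k)$, consider the strongly convex function
\[
\Phi_k(u)=\max\{f(u)-c_k,\ g_1(u),\dots,g_m(u)\}+\rho\|u-x_k\|^2 .
\]
If $\Phi_k$ cannot be lowered by order $\epsilon^2/\rho$, then $x_k$ is near an approximate Fritz-John (FJ) point. Otherwise, lowering it decreases $f$ and leaves a slack of order $\epsilon^2/\rho$ in the constraints. Under a CQ, a rescaling of $f$ turns the FJ conclusion into a Karush-Kuhn-Tucker (KKT) conclusion.

\paragraph{Cutting off a Point without Visiting It}
The subproblem above lives on a ball of radius $\epsilon/\rho$. The available slack certifies feasibility only within the much smaller distance $\epsilon^2/(\rho M)$, so the points proposed by a convex solver cannot be queried. We treat each proposal as a \emph{target} and take short steps toward it. A step either lowers $\Phi_k$ or returns a subgradient that cuts off the target. The number of short steps and the number of cuts then add, rather than multiply.

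\subsection{Contribution}

Let $\Delta$ bound the initial objective gap, and suppose $\max_i g_i(x_0)\le -s_0$ with $0<s_0\le\Delta/8$. For all small $\epsilon$, we show that the optimal number of queries with which a safe method can find a point near an $\epsilon$-FJ point is
\begin{equation}\label{eq:headline}
\Theta\left(\frac{\rho\Delta}{\epsilon^2}\left(\frac{M}{\epsilon}+\min\Big\{d,\frac{M^2}{\epsilon^2}\Big\}\right)+\frac{M}{\epsilon}\log\Big(1+\frac{\epsilon^2}{\rho s_0}\Big)\right).
\end{equation}
The restriction $s_0\le\Delta/8$ is used only in the lower bound. The results improve on~\cite{JG} in three ways.

\paragraph{Feasibility of Every Query}
Theorems~\ref{thm:FJ} and~\ref{thm:KKT} give safe methods for FJ points without any CQ, and for KKT points under the CQ of~\cite{JG}. If $s_0=0$, no safe method exists. In that case our method keeps every violation below any chosen $\nu>0$, at a cost logarithmic in $1/\nu$, and its output is still exactly feasible.

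\paragraph{A Faster Rate, Optimal in Every Dimension}
The rate~\eqref{eq:headline} is never worse than $O(\epsilon^{-4})$. It is strictly better when $d=o(\epsilon^{-2})$, and it equals $O(\epsilon^{-3})$ when $d=O(\epsilon^{-1})$. Theorem~\ref{thm:lower} shows that each term is necessary, even for randomized methods that are only required to be safe with probability $2/3$.

\paragraph{Different Exponents with and without Constraint Qualification}
Under the CQ, Theorem~\ref{thm:fast} finds KKT points safely with $O(d\epsilon^{-2}\log(1/\epsilon))$ queries. Without it, $\Omega(\epsilon^{-3})$ queries are necessary even for FJ points in dimension one.

\subsection{Related Work}

\paragraph{Weakly Convex Constraints}
Ma, Lin and Yang~\cite{MLY} and Boob, Deng and Lan~\cite{BDL} obtained $O(\epsilon^{-4})$ rates under CQs by adding a proximal term to both the objective and the constraints. Huang and Lin~\cite{HL} reached this rate with a single loop, whose iterates stay nearly feasible under a uniform Slater condition. Li and Pan~\cite{LP} proved that $\Omega(\rho M^2\Delta/\epsilon^4)$ queries are necessary without constraints when the dimension is large enough. Thus the dimension-free exponent $4$ cannot be improved.

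\paragraph{Safe Optimization}
Log barrier methods with safe queries were developed for smooth problems in~\cite{UAKK} and, through smoothing, for nonsmooth problems in~\cite{UKK}. A safe primal-dual method for one smooth constraint appears in~\cite{UL}. These works allow noisy oracles, which we do not. Limiting the step length by the current slack is standard there. We know of no earlier safe $O(\epsilon^{-4})$ method for~\eqref{eq:problem} without a CQ, and of no earlier matching bounds in general dimension.

\paragraph{Improvement Functions, Averaging and Cutting Planes}
Improvement functions are classical~\cite{Mifflin,SS}, and Grimmer and Jia~\cite{GJ} used one to find Goldstein FJ points. Querying a convex combination of the current point and an auxiliary point is the idea behind quasi-monotone subgradient methods~\cite{NS} and anytime online-to-batch conversion~\cite{Cutkosky}. Our walk is a variant of this idea in which the slack sets the weight.

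We choose targets either by subgradient steps or by the center of gravity method~\cite{Levin,Newman}. Convexified cuts are kept from one subproblem to the next, as in nonconvex bundle methods~\cite{HS}. Cutting planes were used for Goldstein stationarity in~\cite{DDLPY}. The sign-guessing step of our lower bound adapts the classical argument for convex minimization~\cite{NY,BGP}.

\paragraph{Comparison with Jia and Grimmer~\cite{JG}}
With proximal parameter $\hat\rho>\max\{\rho,1\}$, their FJ bound is at best of order $\hat\rho\Delta(M^2+\hat\rho|g_{lb}|)/\epsilon^4$, where $g_{lb}=\inf_X\max_i g_i$ must be finite. Their KKT bound is larger by a factor $(1+B)^3$, where $B\ge M/\sigma$ and $\sigma$ is the CQ constant. Taking our $\rho$ equal to their $\hat\rho$ recovers both bounds with $g_{lb}$ removed. Their inner stepsizes do not shrink with $\epsilon$, so neither does the worst-case violation at their queries. Simply replacing their inner loop by a cutting-plane method would reduce the query count in low dimension, but would also be unsafe. Unlike their iteration, ours uses the values of $f$. This also gives it a rigorous stopping test.

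\subsection{Vignette: Crossing a Plateau of a SCAD Constraint}

The SCAD function used in~\cite{JG} equals $3$ on $[2,\infty)$. With a budget of $3+s$, the one-dimensional constraint function therefore equals $-s$ on that half-line. Take $s=4\epsilon^2/\rho$, start on this plateau, and let $f$ fall with slope $4\epsilon$ until it has dropped by $\Delta$. Approximate complementarity limits the weight of the constraint to $1/4$, so there is no $\epsilon$-FJ point along the way.

Until it passes a point $t$, a black-box method cannot rule out that the constraint starts rising with slope $M$ at $t$. A safe method can therefore advance only $s/M$ per query, and the crossing takes order $\rho M\Delta/\epsilon^3$ queries. Section~\ref{sec:lower} makes this argument rigorous. It also bends the plateau into a narrow tunnel, which produces the dimension-dependent term of~\eqref{eq:headline}.

\section{Preliminaries}

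Norms are Euclidean, $B(x,r)$ is a closed ball, and $\partial$ is the Clarke subdifferential. The tangent and normal cones of $X$ are $T_X(x)$ and $N_X(x)$. In the theorems, $O$, $\Omega$ and $\Theta$ hide only universal constants.

As in~\cite{JG}, we work with the single constraint $g=\max_i g_i$. A subgradient of $g$ is a convex combination of subgradients of the maximal $g_i$, so a multiplier for $g$ splits into multipliers for the $g_i$. A point $x$ is \emph{feasible} if $x\in X$ and $g(x)\le0$.

\begin{definition}\label{def:stat}
A feasible $x$ is an \emph{$\epsilon$-FJ point} if there are $\zeta_f\in\partial f(x)$, $\zeta_g\in\partial g(x)$ and $\gamma_0,\gamma\ge0$ with $\gamma_0+\gamma=1$ such that
\[
\dist(\gamma_0\zeta_f+\gamma\zeta_g,-N_X(x))\le\epsilon,\qquad |\gamma g(x)|\le\epsilon^2/\rho .
\]
It is an \emph{$\epsilon$-KKT point} if these inequalities hold with $(\gamma_0,\gamma)$ replaced by $(1,\lambda)$ for some $\lambda\ge0$. A feasible point within distance $\eta$ of such a point is an \emph{$(\epsilon,\eta)$-FJ} or \emph{$(\epsilon,\eta)$-KKT point}, respectively.
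\end{definition}

We always take $\eta=\epsilon/\rho$. The factors $1/\rho$ make the definition invariant under a change of units. For $\rho=1$ it is the $(\epsilon,\epsilon)$ notion of~\cite{JG}, and for $\rho\ge1$ it implies that notion.

\begin{assumption}\label{A}
The functions $f$ and $g$ are locally Lipschitz near $X$ and $\rho$-weakly convex on $X$, with $\rho>0$. That is, for $h\in\{f,g\}$,
\begin{equation}\label{eq:wc}
h(u)\ge h(x)+\zeta^T(u-x)-\tfrac{\rho}{2}\|u-x\|^2\qquad\forall x,u\in X,\ \zeta\in\partial h(x).
\end{equation}
\end{assumption}
\begin{assumption}\label{B}
Every feasible $x$ has $f(x)\ge f(x_0)-\Delta$.
\end{assumption}
\begin{assumption}\label{C}
A query at $x\in X$ returns $f(x)$, $g(x)$ and subgradients $\zeta_f(x)\in\partial f(x)$, $\zeta_g(x)\in\partial g(x)$ of norm at most $M$.
\end{assumption}
\begin{assumption}\label{D}
The given point $x_0\in X$ has $g(x_0)\le-s_0$, where $s_0\ge0$.
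\end{assumption}

The KKT results use one more assumption. It is the $\sigma$-strong Mangasarian-Fromovitz condition of~\cite{JG}, written out for proximal parameter $\rho$. Since $\sigma$ can always be decreased, we take $0<\sigma\le M$.

\begin{assumption}\label{E}
If $x$ is feasible and $u\in X$ has $g(u)+\frac\rho2\|u-x\|^2=0$, then some unit vector $v\in T_X(u)$ satisfies $(\zeta+\rho(u-x))^Tv\le-\sigma$ for all $\zeta\in\partial g(u)$.
\end{assumption}

For $\nu\ge0$, a query $y$ is \emph{$\nu$-safe} if $g(y)\le\nu$. The case of main interest is $\nu=0$. Throughout we assume
\[
0<\epsilon\le\min\{M,\sqrt{\rho\Delta}\}.
\]
This is harmless: $x_0$ is already an $M$-KKT point, and $\Delta$ is only an upper bound.

We use two standard facts. First, applying~\eqref{eq:wc} with the oracle's subgradients along a finely subdivided segment shows that $f$ and $g$ are $M$-Lipschitz on $X$. Letting $u\to x$ along a ray in~\eqref{eq:wc} then gives
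\begin{equation}\label{eq:tangent}
\zeta^Tv\le M\|v\|\qquad\forall x\in X,\ \zeta\in\partial f(x),\ v\in T_X(x).
\end{equation}
Second, suppose $x$ locally minimizes $\max\{h_1,h_2\}+h_3$ over $X$, with each $h_i$ locally Lipschitz. Then $0\in\gamma_1\partial h_1(x)+\gamma_2\partial h_2(x)+\partial h_3(x)+N_X(x)$ for some convex weights $\gamma_1,\gamma_2$ that vanish on inactive pieces~\cite[Sections 2.3--2.4]{Clarke}. We call this Fermat's rule.

A \emph{subproblem} is specified by a feasible center $x$, a level $c\ge f(x)$, a radius $0<r\le M/\rho$ and a tolerance $\tau>0$. Its data are
\begin{equation}\label{eq:sub}
\begin{aligned}
F(u)&=f(u)-c+\rho\|u-x\|^2, &\qquad \Phi&=\max\{F,G\},\\
G(u)&=g(u)+\rho\|u-x\|^2, & Z&=X\cap B(x,r).
\end{aligned}
\end{equation}
The functions $F$, $G$ and $\Phi$ are $\rho$-strongly convex on $X$, with $g\le G\le\Phi$ and $\Phi(x)\le0$. A query in $Z$ provides subgradients of $F$ and $G$ of norm at most $3M$. We call $u$ a \emph{deep point} of $\Phi$ if
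\[
u\in X\cap B(x,r/2)\quad\text{and}\quad\Phi(u)\le-4\tau .
\]
Our default parameters are
\begin{equation}\label{eq:par}
r=\frac{\epsilon}{\rho},\qquad\tau=\frac{\epsilon^2}{36\rho},\qquad\text{so that}\quad\rho r^2=36\tau,\quad\frac{Mr}{\tau}=\frac{36M}{\epsilon}.
\end{equation}
With these parameters, the absence of a deep point certifies stationarity.

\begin{lemma}\label{lem:stat}
Under Assumption~\ref{A} and~\eqref{eq:par}, suppose $\Phi$ has no deep point. Then $B(x,r/2)$ contains an $\epsilon$-FJ point $\hat x$ whose multipliers satisfy $\gamma=0$ or $g(\hat x)\ge-\epsilon^2/(3\rho)$.
\end{lemma}

\section{Algorithms}

We first describe the safe treatment of one subproblem, then the outer loop, and then the lower bound. The proofs are in Sections~\ref{sec:analysis} and~\ref{sec:lower}.

\subsection{A Safe Walk toward a Target}\label{sec:walk}

In this subsection $r$ and $\tau$ need not satisfy~\eqref{eq:par}, and $\Phi$ may also be the single piece $G$.

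\begin{definition}
A \emph{success} is a queried point $y\in Z$ with $\Phi(y)\le-2\tau$. A \emph{cut} for a target $w\in Z$ is a linearization $\ell(u)=\Psi(y)+\xi^T(u-y)$ of a piece $\Psi$ of $\Phi$, formed from the oracle's answer at some $y\in Z$, such that $\ell(w)>-3\tau$.
\end{definition}

Every cut has $\ell\le\Phi$ on $X$ and $\|\xi\|\le3M$. Algorithm~\ref{alg:walk} answers a target with a success or a cut. It maintains an incumbent $z\in Z$, which starts at the center $x$ and is kept between calls within the same subproblem.

\begin{algorithm}[ht]
\caption{The Safe Walk}\label{alg:walk}
\begin{algorithmic}
\REQUIRE target $w\in Z$, incumbent $z\in Z$, allowance $\nu\ge0$
\LOOP
\STATE Set $\theta=\min\{1,(\nu-\Phi(z))/(2Mr)\}$ and query $y=z+\theta(w-z)$
\IF{$\Phi(y)\le-2\tau$}
\STATE \textbf{return} the success $y$
\ELSIF{$\Phi(y)\le\Phi(z)-\theta\tau$}
\STATE Set $z=y$ \quad (a \emph{move})
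\ELSE
\STATE \textbf{return} the linearization at $y$ of a piece of $\Phi$ that is active at $y$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
Suppose $-2\tau<\Phi(x)<\nu$. For any sequence of targets, every query of Algorithm~\ref{alg:walk} is $\nu$-safe, and every call returns a success or a cut. The total number of moves in the subproblem is at most
\[
1+\Big(1+\frac{2Mr}{\tau}\Big)\log\frac{\nu+2\tau}{\nu-\Phi(x)} .
\]
\end{lemma}

The bound does not depend on the number of targets, so the targets can be chosen without regard to safety. Our first rule costs one projection onto $X$ per target.

\paragraph{Rule P (Projected Steps)}
The first target is $w=x$. After a cut with slope $\xi$, replace $w$ by $\proj_X(w-\tau\xi/(9M^2))$. Stop if $w\notin B(x,r)$, or if the number of cuts in this subproblem has reached $(3Mr/(2\tau))^2$.

\begin{lemma}\label{lem:P}
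Rule P proposes at most $\lceil(3Mr/(2\tau))^2\rceil$ targets in a subproblem. It stops only if $\Phi$ has no deep point.
\end{lemma}

\subsection{The Proximally Guided Safe Walk}

Algorithm~\ref{alg:main} solves a sequence of subproblems. We write $G_k$, $\Phi_k$ and $Z_k$ for the data~\eqref{eq:sub} of round $k$.

\begin{algorithm}[ht]
\caption{The Proximally Guided Safe Walk}\label{alg:main}
\begin{algorithmic}
\REQUIRE $x_0,\rho,M,\epsilon,\nu$ and a target rule
\STATE Query $x_0$ and set $r,\tau$ by~\eqref{eq:par}
\FOR{$k=0,1,\dots$}
\STATE Form~\eqref{eq:sub} with center $x_k$ and level $c_k=f(x_k)+\min\{\tau,-g(x_k)\}$, and set $z=x_k$
\REPEAT
\STATE If the rule stops, \textbf{return} $x_k$
\STATE Apply Algorithm~\ref{alg:walk} to the rule's next target, and pass any cut to the rule
\UNTIL{a success $y$ is returned}
\STATE Set $x_{k+1}=y$
\ENDFOR
\end{algorithmic}
\end{algorithm}

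Our second rule uses information from earlier rounds. Let $Q$ be the set of all points queried so far. For $h\in\{f,g\}$ define
\[
\hat h(u)=\max_{y\in Q}\big\{h(y)+\zeta_h(y)^T(u-y)-\tfrac\rho2\|u-y\|^2\big\},
\qquad
\hat\Phi_k=\max\{\hat f-c_k,\hat g\}+\rho\|\cdot-x_k\|^2 .
\]
The model $\hat\Phi_k$ is convex, and $\hat\Phi_k\le\Phi_k$ on $X$ by~\eqref{eq:wc}. Volumes and centroids are taken in the affine hull of $X$, which we may assume is not a single point.

\paragraph{Rule C (Centroids)}
Stop if $\hat\Phi_k$ has no deep point. Otherwise propose the centroid of $S=\{u\in Z_k:\hat\Phi_k(u)\le-3\tau\}$.

\medskip
Rule C is designed to save queries, and we make no claim about its arithmetic cost. Restarting the center of gravity method in each round would cost $O(d\log(2M/\epsilon))$ targets per round. Keeping the model lets us pay the logarithm only once.

\begin{lemma}\label{lem:C}
Rule C stops in round $k$ only if $\Phi_k$ has no deep point. If each target is answered by a success or a cut, then it proposes at most $1+14dK+3d\log(76M/\epsilon)$ targets in rounds $0,\dots,K$ together.
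\end{lemma}

The two costs of Algorithm~\ref{alg:main} are measured by
\begin{align*}
N_{\rm move}(\epsilon,\Delta)&=\frac M\epsilon\left[\frac{\Delta}{\nu+\epsilon^2/\rho}+\log\Big(1+\frac{\epsilon^2/\rho}{\nu+s_0}\Big)\right],\\
N_{\rm cut}(\epsilon,\Delta)&=\min\left\{\frac{\rho\Delta M^2}{\epsilon^4},\ d\Big(\frac{\rho\Delta}{\epsilon^2}+\log\frac M\epsilon\Big)\right\}.
\end{align*}
Rule P attains the first entry of the minimum and Rule C the second. The next two theorems use whichever is smaller.

\begin{theorem}\label{thm:FJ}
Suppose Assumptions~\ref{A}--\ref{D} hold, $\nu\ge0$ and $\nu+s_0>0$. Then Algorithm~\ref{alg:main} makes only $\nu$-safe queries and returns an $(\epsilon,\epsilon/\rho)$-FJ point after
\[
O\big(N_{\rm move}(\epsilon,\Delta)+N_{\rm cut}(\epsilon,\Delta)\big)
\]
queries.
\end{theorem}

Assumption~\ref{E} does not exclude nearly active points at which $g$ is nearly stationary. The next lemma shows that such points lie in small isolated pieces of the feasible set, and that these pieces contain KKT points.

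\begin{lemma}\label{lem:trap}
Suppose Assumptions~\ref{A} and~\ref{E} hold. Let $u$ be feasible and put $\delta=\sqrt{-2g(u)/\rho}$. Suppose $\zeta\in\partial g(u)$ and $\beta\ge0$ satisfy
\[
\zeta^Tv\ge-\beta\|v\|\quad\forall v\in T_X(u),\qquad\beta+\rho\delta<\sigma .
\]
Then no feasible point is at distance exactly $\delta$ from $u$, and $B(u,\delta)$ contains a $0$-KKT point.
\end{lemma}

For KKT points, we run the method on the objective $f/\Lambda$ with accuracy $\epsilon'$, where
\begin{equation}\label{eq:scale}
\Lambda=\frac{4M}{\sigma},\qquad\epsilon'=\frac{\epsilon}{2\Lambda}=\frac{\sigma\epsilon}{8M}\le\frac\sigma8 .
\end{equation}

\begin{theorem}\label{thm:KKT}
Suppose Assumptions~\ref{A}--\ref{E} hold, $\nu\ge0$ and $\nu+s_0>0$. Apply Algorithm~\ref{alg:main} to $(f/\Lambda,g)$ with accuracy $\epsilon'$. It makes only $\nu$-safe queries and returns an $(\epsilon,\epsilon/\rho)$-KKT point of~\eqref{eq:problem} after
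\[
O\big(N_{\rm move}(\epsilon',\Delta/\Lambda)+N_{\rm cut}(\epsilon',\Delta/\Lambda)\big)
\]
queries.
\end{theorem}

Under the CQ, one can instead start each walk from an \emph{anchor}, a nearby point whose slack has order $\epsilon$ rather than $\epsilon^2$. This removes the $\epsilon^{-3}$ term. The resulting variant is specified in Section~\ref{sec:fast}. For any fixed $s_0>0$, the hypothesis on $s_0$ below holds for all small $\epsilon$.

\begin{theorem}\label{thm:fast}
Suppose Assumptions~\ref{A}--\ref{E} hold with $s_0\ge(\sigma^2/\rho)\sqrt{\epsilon/M}$. Then the anchored variant queries only feasible points and returns an $(\epsilon,\epsilon/\rho)$-KKT point after
\[
O\left(\frac{\Lambda^3\rho\Delta}{\epsilon^2}+d\Lambda\Big(\frac{\Lambda\rho\Delta}{\epsilon^2}+\log\frac{\Lambda M}{\epsilon}\Big)\log\frac{2M}{\epsilon}\right)
\]
queries.
\end{theorem}

\subsection{Optimality}

Fix $d,\rho,M,\Delta,s_0,\epsilon$ and $\nu$. An \emph{instance} consists of $f$, $g$, $x_0$ and an oracle satisfying Assumptions~\ref{A}--\ref{D} with $X=\R^d$. A method knows $x_0$ and the parameters. It chooses its queries and its output from the previous answers and a random seed.

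A run is \emph{good} if all its queries are $\nu$-safe and it outputs an $(\epsilon,\epsilon/\rho)$-FJ point. A method is \emph{correct} if, on every instance, its run is good with probability at least $2/3$.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $\epsilon\le M/6$, $0\le\nu\le\epsilon^2/\rho$ and $\Delta\ge\max\{8s_0,256\epsilon^2/\rho\}$. If $\nu+s_0=0$, then no method is correct. Otherwise, for every correct method there is an instance on which its expected number of queries is at least a universal constant times
\begin{equation}\label{eq:lower}
\frac{\rho\Delta}{\epsilon^2}\left(\frac M\epsilon+\min\Big\{d,\frac{M^2}{\epsilon^2}\Big\}\right)+\frac M\epsilon\log\Big(1+\frac{\epsilon^2/\rho}{\nu+s_0}\Big).
\end{equation}
\end{theorem}

When $\rho\Delta/\epsilon^2\ge\log(M/\epsilon)$, the sum $N_{\rm move}+N_{\rm cut}$ is at most twice~\eqref{eq:lower}. This gives the following result, whose case $\nu=0$ is~\eqref{eq:headline}.

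\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, suppose $\nu+s_0>0$ and $\rho\Delta/\epsilon^2\ge\log(M/\epsilon)$. Then the optimal deterministic and randomized query complexities both have the order~\eqref{eq:lower}.
\end{corollary}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:FJ}}

The choice of $c_k$ gives $\Phi_k(x_k)=-\min\{\tau,-g(x_k)\}\in[-\tau,0]$. If round $k$ ends in a success, then $\Phi_k(x_{k+1})\le-2\tau$, and so
\begin{equation}\label{eq:descent}
g(x_{k+1})\le-2\tau,\qquad f(x_{k+1})\le c_k-2\tau\le f(x_k)-\tau,\qquad c_{k+1}\le c_k .
\end{equation}
Hence every center is feasible. By Assumption~\ref{B}, the index $K$ of the last round satisfies
\begin{equation}\label{eq:K}
K+1\le\frac\Delta\tau+1\le\frac{37\rho\Delta}{\epsilon^2}.
\end{equation}

We have $\Phi_k(x_k)=-\tau$ in every round, except possibly round $0$, where we may instead have $\Phi_0(x_0)=g(x_0)\le-s_0$. Since $\nu+s_0>0$, Lemma~\ref{lem:walk} applies in all rounds. So all queries are $\nu$-safe. Lemmas~\ref{lem:P} and~\ref{lem:C} show that each round is finite and that $\Phi_K$ has no deep point. By Lemma~\ref{lem:stat}, the output $x_K$ is an $(\epsilon,\epsilon/\rho)$-FJ point.

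It remains to count queries. Apart from the query at $x_0$, there is one query per move and one per target. By~\eqref{eq:par}, $1+2Mr/\tau\le73M/\epsilon$. Also, $\log\frac{\nu+2\tau}{\nu+\tau}\le\frac{\tau}{\nu+\tau}$. Lemma~\ref{lem:walk} therefore bounds the number of moves by
\[
(K+1)\Big(1+\frac{73M}{\epsilon}\cdot\frac{\tau}{\nu+\tau}\Big)+\frac{73M}{\epsilon}\log\Big(1+\frac{2\tau}{\nu+s_0}\Big)
=O\Big(\frac{\rho\Delta}{\epsilon^2}+N_{\rm move}\Big).
\]
The number of targets is at most $(K+1)\lceil(54M/\epsilon)^2\rceil$ under Rule P, and at most $1+14dK+3d\log(76M/\epsilon)$ under Rule C. By~\eqref{eq:K}, these have the orders of the two entries of $N_{\rm cut}$. Finally, $\rho\Delta/\epsilon^2\le N_{\rm cut}$. \qed

\subsection{Proof of Theorem~\ref{thm:KKT}}\label{sec:KKT}

Since $\Lambda\ge1$, the pair $(f/\Lambda,g)$ satisfies Assumptions~\ref{A}--\ref{D} with gap $\Delta/\Lambda$, and $\epsilon'\le\min\{M,\sqrt{\rho\Delta/\Lambda}\}$. Theorem~\ref{thm:FJ} gives safety and the query count.

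Now $r=\epsilon'/\rho$. Lemma~\ref{lem:stat} provides a feasible $\hat x\in B(x_K,r/2)$, subgradients $\zeta_f\in\partial f(\hat x)$ and $\zeta_g\in\partial g(\hat x)$, and convex weights $\gamma_0,\gamma$ with
\begin{equation}\label{eq:scaledFJ}
\dist\big(\gamma_0\zeta_f/\Lambda+\gamma\zeta_g,-N_X(\hat x)\big)\le\epsilon' .
\end{equation}
Moreover, $\gamma=0$ or $g(\hat x)\ge-\epsilon'^2/(3\rho)$.

Suppose $\gamma\le1/2$. Put $\lambda=\Lambda\gamma/\gamma_0\le\Lambda$. Multiplying~\eqref{eq:scaledFJ} by $\Lambda/\gamma_0\le2\Lambda$ bounds the KKT residual by $\epsilon$. Also $|\lambda g(\hat x)|\le\Lambda\epsilon'^2/(3\rho)\le\epsilon^2/\rho$. So $\hat x$ is an $\epsilon$-KKT point.

Suppose instead $\gamma>1/2$. By~\eqref{eq:scaledFJ} and~\eqref{eq:tangent}, each unit $v\in T_X(\hat x)$ satisfies
\[
\zeta_g^Tv\ge-\frac{\epsilon'+\gamma_0M/\Lambda}{\gamma}\ge-2\epsilon'-\frac M\Lambda\ge-\frac\sigma2 .
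\]
The radius $\delta=\sqrt{-2g(\hat x)/\rho}$ has $\rho\delta\le\epsilon'\le\sigma/8$. Lemma~\ref{lem:trap} gives a $0$-KKT point within distance $\delta\le r$ of $\hat x$.

In both cases there is an $\epsilon$-KKT point within distance $3r/2\le\epsilon/\rho$ of $x_K$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{sec:fast}

The anchored variant is Algorithm~\ref{alg:main} with Rule C and $\nu=0$, applied to $(f/\Lambda,g)$ with accuracy $\epsilon'$, with two changes. Each round begins by computing an anchor (Step 2), and Algorithm~\ref{alg:walk} is replaced by a walk from that anchor (Step 3). Here
\[
r=\frac{\epsilon'}{\rho},\qquad\tau=\frac{\epsilon' r}{36},\qquad\frac{\sigma r}{\tau}=\frac{288M}{\epsilon}.
\]
The hypothesis on $s_0$ implies $s_0\ge\tau$. With~\eqref{eq:descent}, this gives $g(x_k)\le-\tau$ in every round.

\paragraph{Step 1: Existence of an Anchor}
We claim that some $u\in X\cap B(x_k,r/2)$ has $G_k(u)\le-\sigma r/8$. Suppose not, and let $u$ minimize $G_k+\frac\sigma4\|\cdot-x_k\|$ over this set. This function is nonpositive at $x_k$ and positive at distance $r/2$ from $x_k$. Hence $\|u-x_k\|<r/2$ and $G_k(u)\le0$.

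Fermat's rule gives $\zeta\in\partial g(u)$ with $\zeta^Tv\ge-\beta\|v\|$ on $T_X(u)$, where $\beta=\rho r+\sigma/4\le3\sigma/8$. Furthermore, $-g(u)\le\sigma r/8+\rho r^2/4\le\sigma r/4$. So $\delta=\sqrt{-2g(u)/\rho}$ satisfies
\[
\rho\delta\le\sqrt{\sigma\epsilon'/2}=\frac\sigma4\sqrt{\frac\epsilon M}\le\frac\sigma4 .
\]
By Lemma~\ref{lem:trap}, the sphere of radius $\delta$ about $u$ contains no feasible point.

The polygonal path $x_0,x_1,\dots,x_k,u$ is feasible, because the convex function $G_j\ge g$ is nonpositive at both ends of the segment leaving $x_j$. The path cannot cross the sphere, so $\|x_0-u\|<\delta$. Then~\eqref{eq:wc} gives
\[
g(x_0)\ge g(u)-\beta\delta-\frac\rho2\delta^2=-(\beta+\rho\delta)\delta\ge-\sigma\delta\ge-\frac{\sigma^2}{4\rho}\sqrt{\frac\epsilon M}>-s_0 ,
\]
which contradicts Assumption~\ref{D}.

\paragraph{Step 2: Computing an Anchor}
Consider the subproblem with $\Phi=G_k$ and tolerance $\bar\tau=\sigma r/32$. If $g(x_k)\le-2\bar\tau$, take $a=x_k$. Otherwise run Rule P with Algorithm~\ref{alg:walk} on this subproblem. By Step 1 it has a deep point, so Lemma~\ref{lem:P} forces a success $a$.

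In either case we obtain a queried point $a\in Z_k$ with $G_k(a)\le-\sigma r/16$. By Lemmas~\ref{lem:walk} and~\ref{lem:P}, this takes $O(\Lambda^2+\Lambda\log(2M/\epsilon))$ queries, all feasible.

\paragraph{Step 3: Walking from the Anchor}
Given a target $w\in Z_k$, start at $y=a$. While $y\ne w$ and $G_k(y)\le-3\tau$, advance $y$ toward $w$ by the distance $\min\{\|w-y\|,-G_k(y)/M\}$ and query the new point. Each query is feasible, since $g\le G_k$ and $g$ is $M$-Lipschitz. The loop can end in two ways.
\begin{itemize}
\item It ends with $G_k(y)>-3\tau$. Since $G_k(a)\le-\sigma r/16\le-3\tau$, the subgradient $\xi$ of $G_k$ at $y$ has $\xi^T(y-a)>0$. As $y\in[a,w]$, we get $\xi^T(w-y)\ge0$. So the linearization of $G_k$ at $y$ is a cut for $w$.
\item Otherwise $y=w$. Then either $w$ is a success, or the linearization of an active piece of $\Phi_k$ at $w$ is a cut.
\end{itemize}

To count the steps, let $q$ be the point of $[a,w]$ farthest from $a$ with $G_k(q)\le-3\tau$. We have $\|q-a\|\le2r$ and $\sigma r/16-3\tau\ge\sigma r/20$. Convexity of $G_k$ therefore gives
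\[
-G_k(y)\ge D(y):=3\tau+\frac{\sigma}{40}\|q-y\|\qquad\forall y\in[a,q].
\]
Each step except the last has length at least $D(y)/M$ and ends in $[a,q]$. It therefore multiplies $D$ by at most $1-\sigma/(40M)$. Since $3\tau\le D\le3\tau+\sigma r/20$, the number of steps is at most
\[
1+\frac{40M}{\sigma}\log\Big(1+\frac{\sigma r}{60\tau}\Big)=O\Big(\Lambda\log\frac{2M}{\epsilon}\Big).
\]

\paragraph{Step 4: The Total}
By~\eqref{eq:K} there are $O(\Lambda\rho\Delta/\epsilon^2)$ rounds. By Lemma~\ref{lem:C} there are $O(d(\Lambda\rho\Delta/\epsilon^2+\log(\Lambda M/\epsilon)))$ targets. Multiplying these by the costs in Steps 2 and 3, respectively, gives the stated bound. At termination $\Phi_K$ has no deep point, so the argument of Section~\ref{sec:KKT} shows that $x_K$ is an $(\epsilon,\epsilon/\rho)$-KKT point. \qed

\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:stat}}
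Let $\hat x$ minimize $\Phi$ over $X\cap B(x,r/2)$. It is feasible, since $g(\hat x)\le\Phi(\hat x)\le\Phi(x)\le0$. It is not deep, so strong convexity gives
\[
\rho\|\hat x-x\|^2\le2(\Phi(x)-\Phi(\hat x))<8\tau<\rho r^2/4 .
\]
Thus the ball constraint is inactive. Fermat's rule gives
\[
\gamma_0\zeta_f+\gamma\zeta_g+2\rho(\hat x-x)\in-N_X(\hat x),
\]
and $2\rho\|\hat x-x\|\le\rho r=\epsilon$. If $\gamma>0$, then $G$ is active at $\hat x$, and
\[
g(\hat x)=\Phi(\hat x)-\rho\|\hat x-x\|^2>-12\tau=-\epsilon^2/(3\rho).
\]
In either case $|\gamma g(\hat x)|\le\epsilon^2/\rho$. \qed

\subsubsection{Proof of Lemma~\ref{lem:walk}}
The incumbent always satisfies $-2\tau<\Phi(z)\le\Phi(x)$. In particular $\theta>0$. Since $\|w-z\|\le2r$,
\[
g(y)\le g(z)+2Mr\theta\le\Phi(z)+(\nu-\Phi(z))=\nu .
\]

Suppose a linearization $\ell$ with slope $\xi$ is returned. Convexity and the failed descent test give
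\[
\theta\,\xi^T(w-z)=\xi^T(y-z)\ge\Phi(y)-\Phi(z)>-\theta\tau .
\]
Therefore
\[
\ell(w)=\Phi(y)+(1-\theta)\xi^T(w-z)>\Phi(z)-\theta\tau-(1-\theta)\tau>-3\tau,
\]
so $\ell$ is a cut.

A move with $\theta=1$ lowers $\Phi(z)$ by at least $\tau$. Since $\Phi(z)$ stays in $(-2\tau,0]$, there is at most one such move. Every other move multiplies $\nu-\Phi(z)$ by at least $1+\tau/(2Mr)$. This quantity starts at $\nu-\Phi(x)$, never decreases, and stays below $\nu+2\tau$. The inequality $1/\log(1+s)\le1+1/s$ now gives the stated bound. In particular, every call terminates. \qed

\subsubsection{Proof of Lemma~\ref{lem:P}}
The bound on the number of targets is built into the rule. Suppose $u$ is a deep point. A cut for $w$ has $\xi^T(w-u)=\ell(w)-\ell(u)>-3\tau+4\tau=\tau$. The next target $w^+$ therefore satisfies
\[
\|w^+-u\|^2\le\|w-u\|^2-\frac{2\tau}{9M^2}\xi^T(w-u)+\frac{\tau^2\|\xi\|^2}{81M^4}<\|w-u\|^2-\frac{\tau^2}{9M^2}.
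\]
After $j\ge1$ cuts we have $\|w-u\|^2<r^2/4-j\tau^2/(9M^2)$. This implies both $j<(3Mr/(2\tau))^2$ and $\|w-x\|\le r$, so the rule does not stop. \qed

\subsubsection{Proof of Lemma~\ref{lem:C}}
The first claim holds because $\hat\Phi_k\le\Phi_k$ on $X$. For the second, consider a target proposed in round $k$. Let $\hat\Phi_k$ and $S$ be the model and its level set at that moment, let $u$ be a deep point of that model, and put $\psi=\vol(S)/\vol(Z_k)\le1$. Let $S'$ and $\psi'$ refer to the next target, if there is one.

\emph{The ratio is never too small.}
On $Z_k$ we have $\hat\Phi_k\le\Phi_k\le Mr+\rho r^2\le2Mr$. Put $\mu=\tau/(4\tau+2Mr)\ge\epsilon/(76M)$. Convexity gives $u+\mu(Z_k-u)\subseteq S$. Hence the centroid is well defined, and
\begin{equation}\label{eq:vol}
\psi\ge(\epsilon/(76M))^d .
\end{equation}

\emph{A cut shrinks the ratio.}
Suppose the target $w$ is answered by a cut $\ell$ formed at $y$. One of the pieces of the updated model is $\ell+\frac\rho2\|\cdot-y\|^2$. So $S'$ is a subset of $S$ that is disjoint from $\{\ell\ge\ell(w)\}$. Gr\"unbaum's theorem~\cite{Grunbaum} states that a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Thus $\psi'\le(1-1/e)\psi$.

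\emph{A success inflates the ratio by at most $290^d$.}
Suppose the target is answered by a success, so that $S'$ belongs to round $k+1$. Take $v\in S'$. Then $\|v-x_k\|\le2r$. The functions $\hat f$ and $\hat g$ only increase over time, and $c_{k+1}\le c_k$ by~\eqref{eq:descent}. Hence the old model satisfies
\[
\hat\Phi_k(v)\le-3\tau+4\rho r^2=141\tau .
\]
The point $u+(v-u)/145$ lies in $X$, within distance $r/2+2r/145\le r$ of $x_k$. Its value under $\hat\Phi_k$ is at most $(-4\cdot144+141)\tau/145=-3\tau$, so it belongs to $S$. Therefore $\vol(S')\le145^d\vol(S)$.

Similarly, $\frac12(x_{k+1}+Z_k)\subseteq Z_{k+1}$ gives $\vol(Z_k)\le2^d\vol(Z_{k+1})$. Together these yield $\psi'\le290^d\psi$.

Now suppose $N$ targets have been proposed in rounds $0,\dots,K$. At most $K$ of the $N-1$ transitions between consecutive targets are successes. By~\eqref{eq:vol},
\[
(\epsilon/(76M))^d\le(1-1/e)^{N-1-K}\,290^{dK}.
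\]
Taking logarithms gives $N\le1+K+13dK+3d\log(76M/\epsilon)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:trap}}
Suppose a feasible $x$ has $\|u-x\|=\delta$. Then Assumption~\ref{E} applies to the pair $(x,u)$ and gives a unit $v\in T_X(u)$ with
\[
-\sigma\ge(\zeta+\rho(u-x))^Tv\ge-\beta-\rho\delta>-\sigma,
\]
a contradiction. Since $u$ is feasible, this also shows $\delta>0$.

Let $x'$ minimize $f$ over the nonempty compact set of feasible points in $B(u,\delta)$. By the first claim, $x'$ is interior to the ball. So it locally minimizes $\max\{f-f(x'),g\}$ over $X$. Fermat's rule gives $\gamma_0\zeta_f+\gamma\zeta_g\in-N_X(x')$ with $\gamma g(x')=0$.

If $\gamma_0=0$, then $g(x')=0$ and $\zeta_g^Tv\ge0$ on $T_X(x')$. This contradicts Assumption~\ref{E} for the pair $(x',x')$. So we may divide by $\gamma_0$, and $x'$ is a $0$-KKT point. \qed

\section{Hard Instances: Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

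Measure lengths in units of $\epsilon/\rho$ and function values in units of $\epsilon^2/\rho$. We may then assume
\[
\rho=\epsilon=1,\qquad M\ge6,\qquad 0\le\nu\le1,\qquad\Delta\ge\max\{8s_0,256\}.
\]
Fix a correct method. We prove lower bounds of orders $M\Delta$, $\Delta\min\{d,M^2\}$ and $M\log(1+1/(\nu+s_0))$. The largest of these is at least a third of their sum, which is~\eqref{eq:lower}.

Write $t$ for the first coordinate of $x$, and put $L=\Delta/8\ge32$. All instances use the convex, $4$-Lipschitz objective
\[
f(x)=-4\min\{t,L\}.
\]
They start at a point with $t\in[-s_0,0]$, so the gap is at most $4s_0+4L\le\Delta$.

\subsection{Hidden Walls}

The following lemma shows that a correct method cannot skip over a slab in which the constraint could have risen above $\nu$.

\begin{lemma}\label{lem:wall}
Consider an instance that has no $1$-FJ point with $t<L$. Let $0\le t_-\le t_+<L-1$, and suppose
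\begin{equation}\label{eq:wall}
h(x):=\nu+M(t-t_+)\le g(x)\qquad\text{whenever }t\le t_- .
\end{equation}
Then, with probability at least $1/3$, the method makes a $\nu$-safe query with $t_-<t\le t_+$ on this instance.
\end{lemma}

\begin{proof}
Let $\tilde g=\max\{g,h\}$. Its oracle returns the answer for $g$ wherever $g\ge h$, and the value and gradient of $h$ elsewhere. The function $\tilde g$ is $1$-weakly convex and $M$-Lipschitz, and it agrees with $g$ at $x_0$. So $(f,\tilde g,x_0)$ is also an instance.

Run the method on both instances with the same seed. With probability at least $1/3$, both runs are good. In that event the output on $(f,g)$ has $t\ge L-1>t_+$. Consider the first point of that run, query or output, with $t>t_-$. By~\eqref{eq:wall}, all earlier answers agree in the two runs, so this point also occurs in the run on $(f,\tilde g)$. That run is good, so $h\le\tilde g\le\nu$ at the point, which means $t\le t_+$. The point is therefore a query rather than the output. It is $\nu$-safe because $g\le\tilde g$.
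\end{proof}

\subsection{The Cost of a Small Initial Slack}

If $s_0>1$, the logarithmic term is dominated by $M\Delta$. So assume $s_0\le1$. Take $x_0=0$ and $g(x)=-s_0-4t$. For $t<L$, the functions $f$ and $g$ have the same gradient, of norm $4$. Hence there is no $1$-FJ point with $t<L$.

Put $\alpha_j=(\nu+s_0)(1+4/M)^j$ and $t_j=(\alpha_j-\alpha_0)/4$, so that $t_{j+1}-t_j=\alpha_j/M$. For $t\le t_j$,
\[
\nu+M(t-t_{j+1})\le\nu-\alpha_j=-s_0-4t_j\le g(x).
\]
Thus Lemma~\ref{lem:wall} applies to $(t_j,t_{j+1}]$ whenever $\alpha_{j+1}\le4$.

If $\nu+s_0=0$, this interval is empty, which contradicts the lemma. So no correct method exists in that case. Otherwise $0<\alpha_0\le2$, and we obtain at least $\lfloor\frac M4\log(4/\alpha_0)\rfloor\ge1$ disjoint intervals. Each contains a query with probability at least $1/3$. Since $4/\alpha_0\ge1+1/\alpha_0$, the expected number of queries is $\Omega(M\log(1+1/(\nu+s_0)))$.

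\subsection{A Winding Tunnel}

Let $n=\min\{d-1,\lfloor M^2/36\rfloor\}$ and $J=\lfloor(L-1)/16\rfloor$. Then $J\ge1$ and $J=\Omega(\Delta)$. Denote coordinates $2,\dots,n+1$ of $x$ by $y_1,\dots,y_n$. Any further coordinates are unused.

Let $b(t)=12\sin^2(\pi t/16)$. It satisfies $|b'|\le3$ and $|b''|\le1$, and both $b$ and $b'$ vanish at multiples of $16$. Given signs $\omega_{ji}\in\{\pm1\}$ for $0\le j<J$ and $1\le i\le n$, define
\[
p_i(t)=\begin{cases}\omega_{ji}\,b(t),&t\in[16j,16j+16),\ 0\le j<J,\\0,&t\notin[0,16J),\end{cases}
\qquad
\phi(t)=\begin{cases}0,&t\ge0,\\t^2/2,&-1\le t\le0,\\-t-1/2,&t\le-1.\end{cases}
\]
The constraint and starting point are
\begin{equation}\label{eq:tunnel}
g(x)=-4-\phi(t)+\max_{1\le i\le n}\Big|\frac M2y_i-p_i(t)\Big|,\qquad x_0=(-s_0,0,\dots,0),
\end{equation}
where the maximum is $0$ if $n=0$. The term $\phi$ serves only to ensure $g(x_0)\le-s_0$.

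The function $g$ is a finite maximum of differentiable pieces. Their gradients are $1$-Lipschitz and have norm at most $\sqrt{M^2/4+9}\le M$. So $g$ is $1$-weakly convex, and $\partial g$ is the convex hull of the active gradients. Thus~\eqref{eq:tunnel} defines an instance, for any choice of subgradients by the oracle.

\paragraph{No Stationary Point before the Exit}
Suppose $x$ is a $1$-FJ point with $t<L$. If $t<0$, the first coordinate of $\zeta_g$ lies in $[0,1]$, which forces $4\gamma_0-\gamma\le1$. If $t\ge0$, consider
\[
v=\Big(1,\tfrac2Mp_1'(t),\dots,\tfrac2Mp_n'(t),0,\dots,0\Big).
\]
This vector is orthogonal to the gradient of every piece of $g$, and $\|v\|^2\le1+36n/M^2\le2$. Taking the inner product of the FJ residual with $v$ gives $4\gamma_0\le\sqrt2$.

In both cases $\gamma>1/2$. Complementarity gives $g(x)>-2$, so the maximum in~\eqref{eq:tunnel} is positive, and in particular $n\ge1$. For each $i$, at most one of the two pieces with index $i$ is then active. Hence the $y$-part of $\zeta_g$ has $\ell_1$-norm $M/2$, and Euclidean norm at least $M/(2\sqrt n)\ge3$. Since $f$ does not depend on $y$, the FJ residual exceeds $3/2$. This is a contradiction.

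\paragraph{The Cost of Travel}
Let $t_-\ge0$ and $t_+=t_-+5/M<L-1$. For $t\le t_-$ we have $\phi(t)\le t_--t$, so
\[
\nu+M(t-t_+)\le-4-M(t_--t)\le-4-\phi(t)\le g(x).
\]
Thus Lemma~\ref{lem:wall} applies to every such interval, for every $\omega$. There are $\Omega(ML)$ disjoint ones, so the expected number of queries is $\Omega(M\Delta)$.

\paragraph{The Cost of Steering}
We now specify the oracle. If $t\notin[0,16J)$, it returns an active gradient chosen independently of $\omega$. If $t\in[16j,16j+16)$ with $0\le j<J$, it orders the indices by decreasing $|y_i|$, breaking ties by index. It \emph{inspects} the signs $\omega_{ji}$ in this order, and stops at the first $i$ with $\omega_{ji}\ne\mathrm{sign}(y_i)$, where $\mathrm{sign}(0)=1$.

At such an index, $|\frac M2y_i-p_i(t)|=\frac M2|y_i|+b(t)$. This is at least the value at every later index. So the maximum in~\eqref{eq:tunnel} is always attained at an inspected index. The oracle returns the gradient of the first maximal piece among the inspected indices. Its whole answer is therefore determined by the query and the inspected signs.

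Draw the signs independently and uniformly. Let $N$ be the number of queries, and let $I$ be the number of distinct signs ever inspected. Given the seed and the signs inspected so far, the remaining signs are still independent and uniform. Each newly inspected sign thus ends the current scan with probability $1/2$. Conditionally on the past, a query inspects at most two new signs in expectation. Summing over queries gives
\[
\mathbb E[I]\le2\,\mathbb E[N].
\]

For each $j<J$, apply Lemma~\ref{lem:wall} with $t_-=16j+4$ and $t_+=t_-+5/M$. With probability at least $1/3$, some query has $t\in(t_-,t_+]$ and $g\le1$. On this interval $b(t)\ge6$, so for every $i$,
\[
\Big|\frac M2y_i-\omega_{ji}b(t)\Big|\le5<b(t).
\]
This forces $\mathrm{sign}(y_i)=\omega_{ji}$ for all $i$, so the query inspects all $n$ signs of block $j$. Hence $\mathbb E[I]\ge Jn/3$ and $\mathbb E[N]\ge Jn/6$. The last bound holds on average over $\omega$, and therefore for some fixed $\omega$.

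For $d\ge2$, this bound is $\Omega(\Delta\min\{d,M^2\})$. For $d=1$, that term is dominated by the cost of travel. This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Conclusion and Future Directions}

Approximate FJ points of Lipschitz, weakly convex constrained problems can be found without querying an infeasible point, and the optimal number of queries is $\Theta(\epsilon^{-3}+\epsilon^{-2}\min\{d,\epsilon^{-2}\})$. Under a CQ the same upper bound holds for KKT points, and so does the bound $O(d\epsilon^{-2}\log(1/\epsilon))$.

Several questions remain. We have not shown that the KKT bounds are optimal in low dimension or in their dependence on $\sigma$. The lower bound covers allowances $\nu\le\epsilon^2/\rho$ and oracles that return one subgradient per function. Finally, Rule C relies on exact centroids, and a cheaper rule with the same amortized guarantee would make the dimension-dependent rates practical.

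{\small
\begin{thebibliography}{99}

\bibitem{BDL}
D.~Boob, Q.~Deng, and G.~Lan, \emph{Stochastic first-order methods for convex and nonconvex functional constrained optimization}, Mathematical Programming, 197 (2023), pp.~215--279.

\bibitem{BGP}
G.~Braun, C.~Guzm\'an, and S.~Pokutta, \emph{Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory}, IEEE Transactions on Information Theory, 63 (2017).

\bibitem{Clarke}
F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Cutkosky}
A.~Cutkosky, \emph{Anytime online-to-batch, optimism and acceleration}, in International Conference on Machine Learning, 2019.

\bibitem{DDLPY}
D.~Davis, D.~Drusvyatskiy, Y.~T. Lee, S.~Padmanabhan, and G.~Ye, \emph{A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions}, in Advances in Neural Information Processing Systems 35, 2022.

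\bibitem{GJ}
B.~Grimmer and Z.~Jia, \emph{Goldstein stationarity in Lipschitz constrained optimization}, arXiv:2310.03690.

\bibitem{Grunbaum}
B.~Gr\"unbaum, \emph{Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific Journal of Mathematics, 10 (1960), pp.~1257--1261.

\bibitem{HS}
W.~Hare and C.~Sagastiz\'abal, \emph{A redistributed proximal bundle method for nonconvex optimization}, SIAM Journal on Optimization, 20 (2010), pp.~2442--2473.

\bibitem{HL}
Y.~Huang and Q.~Lin, \emph{Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization}, in Advances in Neural Information Processing Systems 36, 2023.

\bibitem{JG}
Z.~Jia and B.~Grimmer, \emph{First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points}, arXiv:2212.00927.

\bibitem{Levin}
A.~Yu. Levin, \emph{On an algorithm for the minimization of convex functions}, Soviet Mathematics Doklady, 6 (1965).

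\bibitem{LP}
J.~Li and S.~Pan, \emph{Optimal oracle complexity for weakly convex optimization}, arXiv:2608.03246.

\bibitem{MLY}
R.~Ma, Q.~Lin, and T.~Yang, \emph{Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints}, in International Conference on Machine Learning, 2020, pp.~6554--6564.

\bibitem{Mifflin}
R.~Mifflin, \emph{An algorithm for constrained optimization with semismooth functions}, Mathematics of Operations Research, 2 (1977).

\bibitem{NY}
A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{NS}
Yu.~Nesterov and V.~Shikhman, \emph{Quasi-monotone subgradient methods for nonsmooth convex minimization}, Journal of Optimization Theory and Applications, 165 (2015).

\bibitem{Newman}
D.~J. Newman, \emph{Location of the maximum on unimodal surfaces}, Journal of the ACM, 12 (1965).

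\bibitem{SS}
C.~Sagastiz\'abal and M.~Solodov, \emph{An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter}, SIAM Journal on Optimization, 16 (2005).

\bibitem{UAKK}
I.~Usmanova, Y.~As, M.~Kamgarpour, and A.~Krause, \emph{Log barriers for safe black-box optimization with application to safe reinforcement learning}, arXiv:2207.10415.

\bibitem{UKK}
I.~Usmanova, A.~Krause, and M.~Kamgarpour, \emph{Safe non-smooth black-box optimization with application to policy search}, arXiv:1912.09466.

\bibitem{UL}
I.~Usmanova and K.~Y. Levy, \emph{Safe primal-dual optimization with a single smooth constraint}, arXiv:2505.09349.

\end{thebibliography}
}

\end{document}
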